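# A WEIERSTRASS THEOREM AND ITS CONVERSE FOR SET OPTIMIZATION WITH OPEN OR CLOSED IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which improvement sets guarantee the existence of $E$-$l$-minimal solutions in set optimization. Let $E\subseteq\mathbb R^n$ be an improvement set for a solid cone, let $N$ be its complement, and suppose that $E$ is open or $E\cup\{0\}$ is closed. We prove that every problem with a compact feasible set and an upper semicontinuous compact-valued objective has a solution if and only if one of three conditions holds: $0\notin\operatorname{conv}E$; $0\notin\operatorname{conv}((N+N)\cap(N-E))$; or $E$ is closed and $E+E+E\subseteq E$. For problems with finite data we obtain an analogous characterization in normed spaces. With no topological assumption on $E$, we show that solvability of all finite problems forces $E$ to lie in a closed half-space, or to contain an open half-space, bounded by a hyperplane through the origin. An example shows that the topological assumption cannot be dropped from the characterization.

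**Keywords:** Set Optimization, Improvement Set, Existence of Minimal Solutions, Nontransitive Preference.

**MSC:** 49J53, 90C29, 91B06.

## 1. INTRODUCTION

Problems in which a decision leads to a whole set of outcomes arise in economics, robust optimization and two-stage decision making [8, 11]. A basic question about any solution concept for them is whether compactness and continuity guarantee a solution, as they do in the theorem of Weierstrass. We study this question for the problem

$$\text{(P)}\qquad \text{Min } F(x)\quad\text{subject to } x\in M.$$

Here $X$ and $Y\ne\{0\}$ are real normed spaces, and $F:X\rightrightarrows Y$ has nonempty values on the nonempty set $M\subseteq X$. The space $Y$ is ordered by a closed convex pointed cone $K$ whose interior is nonempty.

The set criterion of Kuroiwa [13] compares the values of $F$ by a quasiorder generated by $K$, and its existence theory is well developed [10, 11, 14]. To handle tolerances and nontransitive preferences in vector optimization, Chicco et al. [3] replaced $K$ by an improvement set, that is, a nonempty set $E$ with $E+K=E$ and $0\notin E$; see also [7]. Dhingra and Lalitha [5] combined the two ideas. They write $A\le^l_E B$ if $B\subseteq A+E$, and call $\bar x\in M$ an $E$-$l$-minimal solution of (P) if

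$$F(x)\le^l_E F(\bar x),\ x\in M\ \Rightarrow\ F(\bar x)\le^l_E F(x).$$

Stability and well-posedness of set optimization with improvement sets have since been studied in several papers, for instance [15, 17].

Existence is less well understood in the nontransitive case, which motivated the concept. One of the two existence theorems in [5] assumes $E\subseteq K\setminus\{0\}$, which makes $\le^l_E$ transitive. The other assumes that a linear functional is strictly positive on $E$, and produces a solution of the underlying vector problem. Further conditions for vector problems were given by Chicco and Rossi [4], Oppezzi and Rossi [16] and Han [9]. Khushboo and Lalitha [12] obtained an existence result for a more general set relation. The theorem of Bergstrom [1] and Walker [19] applies to acyclic strict preferences with open sections, but it does not say when the strict part of $\le^l_E$ is acyclic. To our knowledge, no condition on $E$ was known to be both necessary and sufficient.

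In the present work we give such a condition. Put

$$N:=Y\setminus E,\qquad T:=(N+N)\cap(N-E).\tag{1}$$

Let $Y$ be finite dimensional, and let $E$ be an improvement set such that $E$ is open or $E\cup\{0\}$ is closed. We prove that all problems with compact $M$ and upper semicontinuous compact-valued $F$ are solvable if and only if at least one of the following holds:

- **(C1)** $0\notin\operatorname{conv}E$;
- **(C2)** $0\notin\operatorname{conv}T$;
- **(C3)** $E$ is closed and $E+E+E\subseteq E$.

Condition (C1) comes from vector optimization. The other two give existence even when $\le^l_E$ has cycles, and none of the three can be omitted. The main part of the proof is the converse, which shows that there is no further case. Its key step holds for every improvement set in a normed space: if all finite problems are solvable, then there is a nonzero positive functional $f$ with $E\subseteq\{f\ge0\}$ or $\{f>0\}\subseteq E$. No convexity of $E$ is assumed.

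Section 2 contains the preliminaries. In Section 3 we prove the sufficient conditions, and in Section 4 the half-space theorem. Section 5 gives the characterization, its versions in normed spaces, and consequences for nonconvex cones and other set relations. It ends with an example showing that a topological assumption on $E$ is needed.

## 2. PRELIMINARIES

Throughout, $E$ satisfies $E+K=E$ and $\emptyset\ne E\ne Y$, and $N$ and $T$ are given by (1). We allow $0\in E$ unless $E$ is called an improvement set, so that ordering cones are covered too. Note that $N-K=N$ and $0\notin T$. The dual cone of $K$ is denoted by $K^*$. For $f\in Y^*$ we write $\{f\ge0\}$ for $\{y\in Y:f(y)\ge0\}$, and similarly for other inequalities.

We fix $q\in\operatorname{int}K$. Every $f\in K^*\setminus\{0\}$ satisfies $f(q)>0$. Adding or subtracting small multiples of $q$ shows that

$$E\subseteq\operatorname{cl}(\operatorname{int}E),\qquad N\subseteq\operatorname{cl}(\operatorname{int}N).\tag{2}$$

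We use the scalarizing function of Gerth and Weidner [6] in the form

$$g(y):=\inf\{t\in\mathbb R:y+tq\in E\}.$$

There is a constant $\kappa$ such that $z+\kappa\|z\|q\in K$ for all $z\in Y$. It follows that $g$ is finite and Lipschitz, and that

$$g(y+tq)=g(y)-t,\qquad \operatorname{int}E=\{g<0\},\qquad \operatorname{cl}E=\{g\le0\}.\tag{3}$$

For nonempty $A,B\subseteq Y$ we write $A\prec B$ if $A\le^l_EB$ holds and $B\le^l_EA$ fails. Equivalently,

$$B\subseteq A+E\quad\text{and}\quad a-B\subseteq N\ \text{ for some }a\in A.$$

We call such a point $a$ a *witness*. A point $\bar x\in M$ is an $E$-$l$-minimal solution, or briefly a *solution*, exactly when no $x\in M$ satisfies $F(x)\prec F(\bar x)$.

Problem (P) is called *finite* if $M$ and the sets $F(x)$, $x\in M$, are finite. It is called *compact* if these sets are compact and $F$ is upper semicontinuous on $M$, that is, $\{x\in M:F(x)\cap C\neq\emptyset\}$ is closed for every closed $C\subseteq Y$. In that case $F(M):=\bigcup_{x\in M}F(x)$ is compact.

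**Definition 2.1.** The set $E$ has the *Weierstrass property* (W) if every compact problem, in every normed space $X$, has a solution. It has property (W$_0$) if every finite problem has a solution.

Clearly (W) implies (W$_0$). A *cycle* of length $m$ is a family of nonempty finite sets $A_1,\dots,A_m$ such that $A_{i+1}\prec A_i$ for all $i$, with indices taken modulo $m$. Property (W$_0$) holds if and only if there is no cycle. A cycle is *short* if it has length four and each of its sets has at most four points.

**Remark 2.1.** A cycle also gives a continuous problem on $M=[0,1]$ without a solution. Join consecutive sets through $A_i+sq$, $0\le s\le\tau$, and $(1-s)A_i+sA_{i+1}+\tau q$, $0\le s\le1$. Every set $B$ of the first kind satisfies $A_{i+1}\prec B$. For large $\tau$, every set $B$ of the second kind satisfies $A_1\prec B$.

**Definition 2.2.** A set $D\subseteq Y$ *has a zero sum* if $d_1+\dots+d_m=0$ for some $m\ge1$ and some $d_j\in D$, not necessarily distinct. Otherwise $D$ is *zero-sum free*. The set $D$ is *recurrent* if $A\subseteq A+D$ for some nonempty compact set $A$.

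These properties do not change when $D$ is replaced by $-D$. A vanishing linear combination of elements of $D$ with positive rational coefficients gives a zero sum. If some $f\in Y^*$ is strictly positive on $D$, then $D$ is zero-sum free, and minimizing $f$ over $A$ shows that $D$ is not recurrent.

The next lemma is elementary. The converse in (b) is the familiar lexicographic argument for the existence of efficient points in finite dimension; compare [18].

**Lemma 2.1.** *Let $D\subseteq Y$.*

(a) *$D$ has a zero sum if and only if $A\subseteq A+D$ for some nonempty finite set $A$.*

(b) *If $0\in\operatorname{conv}D$, then $D$ is recurrent. The converse holds if $\dim Y<\infty$.*

(c) *If $D$ is open and $0\in\operatorname{conv}D$, then $D$ has a zero sum.*

*Proof.* (a) Given a zero sum, let $A$ be the set of its partial sums. Conversely, if $A\subseteq A+D$, there is a sequence $a_i\in A$ with $a_i-a_{i+1}\in D$. When $A$ is finite, two of its terms coincide, which gives a zero sum.

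(b) Let $\sum_j\lambda_jd_j=0$ with $d_j\in D$, $\lambda_j>0$ and $\sum_j\lambda_j=1$. Put $A:=\{\sum_js_jd_j:0\le s_j\le1\}$. Adding a suitable nonnegative multiple of $(\lambda_j)$ to $(s_j)$, we can represent any $a\in A$ with $\max_js_j=1$. Then $a-d_j\in A$ for some $j$.

For the converse we use induction on $\dim Y$. Suppose that $0\notin\operatorname{conv}D$ and $A\subseteq A+D$, with $A$ nonempty and compact. Then $D\ne\emptyset$, which excludes dimension zero. Choose a nonzero linear $f$ with $f\ge0$ on $D$, and let $A'$ be the set of minimizers of $f$ on $A$. Then $A'\subseteq A'+(D\cap\ker f)$. A translate of $A'$ lies in $\ker f$, contrary to the induction hypothesis.

(c) With $\lambda_j,d_j$ as in (b), choose positive rationals $\mu_j$ with sum one, so close to $\lambda_j$ that $d_j':=d_j-\sum_k\mu_kd_k\in D$ for all $j$. Then $\sum_j\mu_jd_j'=0$. □

**Lemma 2.2.** *If $E\setminus(-E)$ is recurrent, then some single-valued compact problem has no solution. If $E\setminus(-E)$ has a zero sum, the problem can be chosen finite.*

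*Proof.* We have $\{a\}\prec\{b\}$ if and only if $b-a\in E\setminus(-E)$. Let $F(x)=\{x\}$, and take for $M$ the set $A$ of Definition 2.2 or of Lemma 2.1(a). □

## 3. EXISTENCE OF *E*-*l*-MINIMAL SOLUTIONS

We first give three sufficient conditions. Part (i) is the vector criterion argument of [5, Proposition 3.1]. Part (iii) adapts the usual application of Zorn's lemma [2] to a relation that may be neither reflexive nor transitive.

**Theorem 3.1.** *The set $E$ has property* (W) *if one of the following holds:*

(i) *$E$ is not recurrent;*

(ii) *$T$ is not recurrent;*

(iii) *$E$ is closed and $E+E+E\subseteq E$.*

*Moreover, $E$ has property* (W$_0$) *if $E$ or $T$ is zero-sum free.*

*Proof.* Suppose that (P) has no solution, and let $x_0\in M$ and $y\in F(x_0)$. There are $x_1,x_2\in M$ with $F(x_2)\prec F(x_1)\prec F(x_0)$. Let $a_1\in F(x_1)$ and $a_2\in F(x_2)$ be the witnesses, and write $y=z+e$ with $z\in F(x_1)$ and $e\in E$. Then

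$$a_2-y=(a_2-a_1)+(a_1-y)\in N+N,\qquad a_2-y=(a_2-z)-e\in N-E.$$

Hence $F(M)\subseteq F(M)+E$ and $F(M)\subseteq F(M)-T$. If (P) is compact, both $E$ and $T$ are therefore recurrent. If (P) is finite, both have zero sums. This proves all the assertions except the one concerning (iii).

Now assume (iii), and let (P) be compact. For $x\in M$ the level set

$$L(x):=\{x'\in M:F(x')\le^l_EF(x)\}=\bigcap_{y\in F(x)}\{x'\in M:F(x')\cap(y-E)\ne\emptyset\}$$

is compact. If $L(x)$ is empty then $x$ is a solution, so assume that all level sets are nonempty. By (iii),

$$x'\in L(x),\ x''\in L(x')\ \Rightarrow\ L(x'')\subseteq L(x).\tag{4}$$

A family of level sets that is totally ordered by inclusion has a common point $x'$. By (4), for any $x''\in L(x')$ the set $L(x'')$ is contained in every member of the family. Zorn's lemma thus gives a minimal level set $L(x_0)$.

Take $\bar x\in L(x_0)$. If $x\in L(\bar x)$, then (4) and minimality give $L(x)=L(x_0)$, so $\bar x\in L(x)$. Hence $\bar x$ is a solution. □

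In finite dimension, Lemma 2.1(b) turns (i)–(iii) into (C1)–(C3). Each of these can hold without the other two.

**Example 3.1.** Let $Y=\mathbb R^2$, $K=\mathbb R^2_+$ and $v=(1,-1)$.

(i) The set $E=(2,-1)+K$ satisfies only (C1). Here $\pm v\in T$.

(ii) The set $E=\mathbb R^2\setminus(-K)$ satisfies only (C2). Here $T=-K\setminus\{0\}$. The set $E=\{y:y_1+y_2\ge0\}\setminus\{0\}$ of [5, Example 3.2] also satisfies only (C2), since $y_1+y_2<0$ on $T$.

(iii) The set $E=\{kv:k\text{ an odd integer}\}+K$ satisfies only (C3). Here $\pm v\in E$ and $\pm v/2\in T$.

## 4. CYCLES AND HALF-SPACES

In this section no topological assumption is made on $E$. The following lemma allows the witnesses of a cycle to move by a small vector $w$ and later to move back.

**Lemma 4.1.** *Let $a\in(\operatorname{int}E+\operatorname{int}E)\cap(N+N)$ and $\delta>0$. Then there are $b,b'\in E$ and $w\in Y$ with $\|w\|<\delta$ such that*

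$$b+w,\ \ b'-w\in N\qquad\text{and}\qquad a-b,\ \ a-b-w,\ \ a-b'+w\in E.$$

*Proof.* Put $\rho(c):=g(c)+g(a-c)$. By the hypothesis and (3), there are $c_0,c_1$ with $\rho(c_0)=:-\gamma<0$ and $\rho(c_1)\ge0$. For $k\in\mathbb N$ let $h:=(c_1-c_0)/k$. Let $c$ be the last of the points $c_0+jh$, $0\le j\le k$, at which $\rho\le-\gamma$. Then

$$4\varepsilon:=\rho(c+h)-\rho(c)>0.$$

Define

$$b:=c+(g(c)+\varepsilon)q,\qquad b':=a-c+(g(a-c)+\varepsilon)q,$$

$$w:=h+(g(c+h)-g(c)-2\varepsilon)q.$$

From (3) we obtain

$$g(b)=g(b')=-\varepsilon,\qquad g(b+w)=g(b'-w)=\varepsilon,$$

$$g(a-b)=g(a-b')=\rho(c)+\varepsilon\le-\gamma+\varepsilon.$$

Since $g$ is Lipschitz, $\varepsilon$ and $w$ tend to zero as $k\to\infty$, while $\gamma$ is fixed. All the assertions therefore hold for large $k$. □

**Theorem 4.1.** *Suppose that $E$ has property* (W$_0$)*, or only that $E\setminus(-E)$ is zero-sum free and there is no short cycle. Then there is $f\in K^*\setminus\{0\}$ such that*

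$$E\subseteq\{f\ge0\}\qquad\text{or}\qquad\{f>0\}\subseteq E.$$

*Proof.* We first show that one of the sets $\operatorname{int}E\cap(-\operatorname{int}E)$ and $\operatorname{int}N\cap(-\operatorname{int}N)$ is empty. Suppose not, and choose $v$ with $\pm v\in\operatorname{int}N$. Lemma 4.1 applies with $a=0$. It gives $b,b',w$, where we may assume $-v\pm w\in N$. Put

$$(y_1,y_2,y_3,y_4):=(0,\ v,\ w,\ v+w),\qquad (b_1,b_2,b_3,b_4):=(b,b,b',b'),$$

and $z_i:=y_i-b_i$. The difference $y_{i+2}-z_i$ equals $b+w$ or $b'-w$. Hence, with indices modulo four,

$$y_i-z_i\in E,\qquad y_{i+1}-y_i\in N,\qquad y_{i+2}-z_i\in N,\tag{5}$$

and also $z_i-y_{i+2}\in E$. Let $A_i:=\{y_i,z_{i-1}\}$. Then $A_i\subseteq A_{i+1}+E$ and $y_{i+1}-A_i\subseteq N$. This is a short cycle, a contradiction.

If $\operatorname{int}E\cap(-\operatorname{int}E)$ is empty, put $D:=\operatorname{int}E$. Otherwise put $D:=-\operatorname{int}N$. In both cases (2) gives $D\subseteq E\setminus(-E)$, so $D$ is zero-sum free. By Lemma 2.1(c), the nonempty open convex set $\operatorname{conv}D$ does not contain $0$. Hence some $f\in Y^*$ is strictly positive on $D$, and $f\in K^*$ because $D+K\subseteq D$. By (2), we have $f\ge0$ on $E$ in the first case and $f\le0$ on $N$ in the second. □

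For the shifts of an arbitrary improvement set, this already decides the existence question at all positive tolerances except possibly one.

**Corollary 4.1.** *Let $E$ be an improvement set, and put*

$$\varepsilon^*:=\inf\{\varepsilon\ge0:\ E+\varepsilon q\subseteq\{f\ge0\}\text{ for some }f\in K^*\setminus\{0\}\},$$

*where $\inf\emptyset=\infty$. Then $E+\varepsilon q$ has property* (W) *for $\varepsilon>\varepsilon^*$, and fails* (W$_0$) *for $0<\varepsilon<\varepsilon^*$.*

*Proof.* If $\varepsilon>\varepsilon^*$, some $f\in K^*$ is strictly positive on $E+\varepsilon q$, and Theorem 3.1(i) applies. If $0<\varepsilon<\varepsilon^*$, the first alternative of Theorem 4.1 fails for $E+\varepsilon q$ by the definition of $\varepsilon^*$. The second fails because $\varepsilon q\notin E+\varepsilon q$. □

## 5. CHARACTERIZATION OF THE WEIERSTRASS PROPERTY

We now examine the two alternatives of Theorem 4.1. The first leads to condition (C3).

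**Proposition 5.1.** *Let $E\cup\{0\}$ be closed and $E\cap(-E)\ne\emptyset$. Suppose that $\operatorname{cl}E$ is a proper subset of $\{f\ge0\}$ for some $f\in K^*\setminus\{0\}$. If there is no short cycle, then $E$ is closed and $E+E+E\subseteq E$.*

*Proof.* Put $C:=\operatorname{cl}E$, $G:=Y\setminus C$ and $V:=\ker f$. The set $G$ is open, and $\{f<0\}\subseteq G\subseteq N$. The set $U:=C\cap(-C)$ is a nonempty closed symmetric subset of $V$. It differs from $V$, since otherwise $C\supseteq V+\mathbb R_+q=\{f\ge0\}$.

Choose a boundary point $u$ of $U$ relative to $V$. If $E$ is not closed, then $E=C\setminus\{0\}$, and we can choose $u\ne0$. Indeed, take $u_0\in E\cap(-E)$ and $v_0\in V\setminus U$. Both segments $[u_0,\pm v_0]$ meet the boundary of $U$, and at least one of them misses $0$. In all cases, therefore, $\pm u\in E$, and every odd multiple of $u$ that belongs to $C$ belongs to $E$.

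Replacing $u$ by $-u$ if necessary, we may assume that $u\in\operatorname{cl}(V\cap G)$. Adding small positive multiples of $q$ to points of $V\cap G$, we see that the open set

$$\Omega:=\{w\in Y:\ f(w)>0,\ u+w\in G\}$$

has $0$ in its closure. Note that $\pm(u+w)\in G$ for every $w\in\Omega$. All indices below are taken modulo four.

*Step 1. We have $3u\in E$.*

Otherwise $3u\in G$. Choose $\eta>0$ with $3u+\eta q\in G$. Choose $w_1,w_2,w_3\in\Omega$ successively, so small that $w_1+w_2$, $w_2+w_3$ and $w_1+w_2+w_3$ belong to $\Omega$, and that the points

$$p_1:=\eta q,\qquad p_3:=p_1+w_1,\qquad p_2:=p_3+w_2,\qquad p_4:=p_2+w_3$$

satisfy $p_i\in K$ and $3u+p_i\in G$. For $i\ne j$, either $p_i-p_j\in\Omega$ or $f(p_i-p_j)<0$. The latter holds whenever $i$ is odd and $j$ is even. Thus

$$u+p_i-p_j\in G\quad(i\ne j),\qquad -u+p_i-p_j\in G\quad(i\text{ odd},\ j\text{ even}).$$

Define

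$$A_i:=\begin{cases}\{3u+p_i,\ 3u+p_{i-1},\ u\},& i\text{ odd},\\ \{4u+p_i,\ 2u+p_{i-1},\ 2u+p_{i-2},\ 0\},& i\text{ even}.\end{cases}$$

Let $i$ be odd. Then $A_i\subseteq A_{i+1}+u$, and $4u+p_{i+1}$ is a witness, because

$$4u+p_{i+1}-A_i=\{u+p_{i+1}-p_i,\ u+p_{i+1}-p_{i-1},\ 3u+p_{i+1}\}\subseteq G.$$

Let $i$ be even. Then $4u+p_i=(3u+p_i)+u$, and the other points of $A_i$ lie in $u+E$. Hence $A_i\subseteq A_{i+1}+E$. The point $3u+p_{i+1}$ is a witness, because its differences with the points of $A_i$ are

$$-u+p_{i+1}-p_i,\qquad u+p_{i+1}-p_{i-1},\qquad u+p_{i+1}-p_{i-2},\qquad 3u+p_{i+1},$$

and all of these lie in $G$. We have obtained a short cycle, a contradiction.

*Step 2. We have $-3u\in E$.*

Otherwise $-3u\in G$. Let $p$ be a positive multiple of $q$ such that $-3u+jp\in G$ for $j=1,2,3$. Put

$$A_1:=\{0\},\quad A_2:=\{-3u+3p,\ u\},\quad A_3:=\{-2u+2p,\ 2u\},\quad A_4:=\{-u+p,\ 3u\}.$$

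For every $i$ we have $A_i\subseteq A_{i+1}+\{-u,\,-u+p,\,3u\}$, and these three vectors lie in $E$ by Step 1. The differences between the first listed point of $A_{i+1}$ and the points of $A_i$ are among $u-p$ and $-3u+jp$, $0\le j\le3$. All of these lie in $G$, so we again have a short cycle.

*Step 3. If $y-u$ and $y+u$ both belong to $C+C$, then $y\in C$.*

Suppose that $y\in G$. After adding a small positive multiple of $q$ to $y$, we may assume that $y\in G$ and $y\pm u\in\operatorname{int}E+\operatorname{int}E$. Choose $w_0\in\Omega$ so small that, with $v:=u+w_0$,

$$y+w_0\in G,\qquad y+v\in\operatorname{int}E+\operatorname{int}E.$$

Since $\pm v\in G$, we have $y+v\in G+G$. Also $y-u=(y+tq)+(-u-tq)\in G+G$ for small $t>0$. Lemma 4.1 thus gives $b,b',w$ for $a=y-u$, and $\tilde b,\tilde b',\tilde w$ for $a=y+v$. Put

$$(y_1,y_2,y_3,y_4):=(y,\ y+v,\ y+w,\ y+v+\tilde w),\qquad(b_1,b_2,b_3,b_4):=(b,\tilde b,b',\tilde b'),$$

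and $z_i:=y_i-b_i$. Let $r_i:=u$ for odd $i$ and $r_i:=0$ for even $i$. Lemma 4.1 gives $z_i-r_i\in E$.

If $w$ and $\tilde w$ are small enough, then (5) holds, since each $y_{i+1}-y_i$ is close to $v$ or $-v$. Moreover $y_{i+1}-r_i\in G$, since this vector is close to $y$ or $y+w_0$.

Let $A_i:=\{y_i,z_{i-1},r_i\}$. We have $y_i\in z_i+E$, and both $z_{i-1}$ and $r_i$ lie in $r_{i+1}+E$. Thus $A_i\subseteq A_{i+1}+E$, and $y_{i+1}$ is a witness. This short cycle is a contradiction.

*Step 4. We have $C+C+C\subseteq C$.*

Let $c\in C$. Since $\pm u,\pm3u\in C$, Step 3 applies to $y=c\pm2u$. Hence $C\pm2u\subseteq C$. Step 3 now applies to $y=c_1+c_2\pm u$ with $c_1,c_2\in C$, and gives $C+C\pm u\subseteq C$. Consequently, for $c_1,c_2,c_3\in C$,

$$c_1+c_2+c_3=(c_1+c_2+u)+c_3-u\in C.$$

*Step 5. The set $E$ is closed.*

Otherwise $0\in C$, $E=C\setminus\{0\}$ and $u\ne0$. By Step 4, $C+C\subseteq C$. Hence all nonzero integer multiples of $u$ lie in $E$, and $G+ku=G$ for every integer $k$. Put

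$$B_1:=\{0\},\qquad B_2:=\{0,u\},\qquad B_3:=\{2u\},\qquad B_4:=\{2u,u\}.$$

Then $B_i\subseteq B_{i+1}+E$ for all $i$. Since $0\in N$, we have $B_2\prec B_1$ with witness $0$, and $B_4\prec B_3$ with witness $2u$.

Choose $v$ with $\pm v\in G$. The sets $A_i:=B_i\cup(v+B_{i+1})$ then form a short cycle, with witnesses $0$, $v+2u$, $2u$ and $v$ in $A_2$, $A_3$, $A_4$ and $A_1$, respectively. This contradiction shows that $E=C$, and Step 4 completes the proof. □

For open improvement sets, the second alternative of Theorem 4.1 leads to condition (C2).

**Proposition 5.2.** *Let $E$ be an open improvement set with $\{f>0\}\subseteq E$ for some $f\in K^*\setminus\{0\}$. If $0\in\operatorname{conv}T$, then $E$ fails* (W)*. If $T$ has a zero sum, then $E$ fails* (W$_0$).

*Proof.* We have $0\in N$ and $f\le0$ on $N$. Put

$$R:=\{p\in Y:E+p\subseteq E\}=Y\setminus(N-E).$$

Then $R+R\subseteq R$, $N-R\subseteq N$ and $T=(N+N)\setminus R$. By hypothesis there is a finite relation $\sum_j\lambda_jt_j=0$ with $t_j\in T$ and $\lambda_j>0$. If $T$ has a zero sum, we take the $\lambda_j$ rational.

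*Step 1. There are finitely many $a_j,b_j\in N$ and $\mu_j>0$, rational if the $\lambda_j$ are, such that*

$$\sum_j\mu_j(a_j+b_j)=0\qquad\text{and}\qquad a_j+b_k\notin R\ \text{ for all }j,k.\tag{6}$$

If some $d$ satisfies $\pm d\in N\setminus R$, take $a_1=d$, $a_2=-d$, $b_1=b_2=0$ and $\mu_1=\mu_2=1$. If all $t_j$ lie in $N$, take $a_j=t_j$, $b_j=0$ and $\mu_j=\lambda_j$. So assume that $t_1\notin N$ and that

$$d\in N\setminus R,\ -d\in N\ \Rightarrow\ -d\in R.\tag{7}$$

Let $S:=(N\cap(-E))+N$. Then $S\cap R=\emptyset$ and $S-R\subseteq S$. We claim that $T\subseteq S\cup(-R)$.

Let $t=d+d'\in T\setminus S$ with $d,d'\in N$. Since $t\notin S$, both $-d$ and $-d'$ lie in $N$. Since $t\notin R$, we may assume that $d\notin R$. By (7), $-d\in R$, so $t=d'-(-d)\in N$. As $t=t+0\notin S$, we also have $-t\in N$. Now (7) gives $-t\in R$, which proves the claim.

Since $-R\subseteq N$, the claim gives $t_1\in S$. For each $t_j\notin S$ and each $m\in\mathbb N$, it also gives $t_1+mt_j\in S$. For these $j$ substitute

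$$\lambda_jt_j=\frac{\lambda_j}{m}(t_1+mt_j)-\frac{\lambda_j}{m}t_1.$$

For large $m$ the coefficient of $t_1$ remains positive, and we obtain a vanishing positive combination of elements of $S$. Write these elements as $a_j+b_j$ with $a_j\in N\cap(-E)$ and $b_j\in N$. Every $a_j+b_k$ lies in $S$, so (6) holds.

*Step 2. Construction of a problem without a solution.*

Since $f\le0$ on $N$, relation (6) forces $a_j,b_j\in V:=\ker f$. For each $t\in V\setminus R$ choose $e(t)\in E$ with $t+e(t)\in N$. Then $f(e(t))\le0$. As $E$ is open and $N-K=N$, we may subtract a small multiple of $q$ and assume that $f(e(t))<0$.

Call a pair $(c,d)$ *admissible* if $c,d\in N\cap V$ and $c+d\notin R$. For such a pair and $y\in Y$, put

$$A(y;c,d):=\{y,\ y-c-e(c+d)\}.$$

If $(c,d)$ and $(d,d')$ are admissible, then

$$A(y+d;d,d')=\{y+d,\ y-e(d+d')\}\prec A(y;c,d).\tag{8}$$

Indeed, $y\in(y-e(d+d'))+E$. Also $y-c-e(c+d)\in(y+d)+E$, because $f(-c-d-e(c+d))>0$. The point $y+d$ is a witness, since $d$ and $c+d+e(c+d)$ lie in $N$.

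By (6) and Lemma 2.1 there is a nonempty compact set $Q$ that is the union of the compact sets

$$Q_j:=\{y\in Q:\ y+a_j+b_j\in Q\}.$$

If the $\mu_j$ are rational, $Q$ can be chosen finite. Consider all the sets

$$A(y;b_k,a_j)\quad\text{and}\quad A(y+a_j;a_j,b_j),\qquad y\in Q_j,\tag{9}$$

for all $j$ and $k$. Given $y\in Q_j$, choose an index $i$ with $y+a_j+b_j\in Q_i$. By (8),

$$A(y+a_j+b_j;b_j,a_i)\prec A(y+a_j;a_j,b_j)\prec A(y;b_k,a_j).$$

So the family (9) has no minimal member.

This family is a finite union of families $\{y+B_r:y\in M_r\}$, $r=1,\dots,s$, where $B_r$ is finite and $M_r$ is one of the sets $Q_j$. Put $M:=\bigcup_r(M_r\times\{r\})\subseteq Y\times\mathbb R$ and $F(y,r):=y+B_r$. This compact problem has no solution, and it is finite when $Q$ is finite. □

We can now prove the main result.

**Theorem 5.1.** *Suppose that $E\cup\{0\}$ is closed, or that $E$ is an open improvement set.*

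(a) *If $\dim Y<\infty$, then $E$ has property* (W) *if and only if one of* (C1), (C2), (C3) *holds.*

(b) *In any dimension, $E$ has property* (W$_0$) *if and only if $E$ is zero-sum free, or $T$ is zero-sum free, or* (C3) *holds.*

(c) *If $E\cup\{0\}$ is closed, then in any dimension the following are equivalent:*

- *$E$ has property* (W)*;*
- *one of conditions* (i)–(iii) *of Theorem 3.1 holds;*
- *every single-valued compact problem has a solution, and there is no short cycle.*

*Proof.* The conditions on $E$ and $T$ are sufficient by Theorem 3.1 and Lemma 2.1(b), and (W) clearly implies the last statement in (c). In each remaining implication, there is no short cycle, and $E\setminus(-E)$ is zero-sum free by Lemma 2.2. Let $f$ be given by Theorem 4.1.

Suppose first that $E\cup\{0\}$ is closed. At least one of the following cases occurs.

*Case 1: $\{f\ge0\}\subseteq\operatorname{cl}E$.* Then $N\subseteq\{f<0\}\cup\{0\}$. Since $0\notin T$, we have $f<0$ on $T$. So $T$ is zero-sum free and not recurrent.

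*Case 2: $\operatorname{cl}E$ is a proper subset of $\{f\ge0\}$, and $E\cap(-E)\ne\emptyset$.* Then (C3) holds by Proposition 5.1.

*Case 3: $E\cap(-E)=\emptyset$.* Then $E=E\setminus(-E)$ is zero-sum free. If all single-valued compact problems are solvable, then $E$ is not recurrent, by Lemma 2.2.

Together with Lemma 2.1(b), this proves (a), (b) and (c) when $E\cup\{0\}$ is closed.

Now let $E$ be an open improvement set. If $E\subseteq\{f\ge0\}$, then $f>0$ on $E$, so $E$ is zero-sum free and (C1) holds. Otherwise $\{f>0\}\subseteq E$. By Proposition 5.2, property (W$_0$) then implies that $T$ is zero-sum free, and (W) implies (C2). □

For closed sets containing the origin, which give reflexive relations, the result takes a simple form.

**Corollary 5.1.** *Let $E$ be closed and $0\in E$. Then* (W) *and* (W$_0$) *are equivalent. They hold if and only if $E+E\subseteq E$ or $\{f\ge0\}\subseteq E$ for some $f\in K^*\setminus\{0\}$. In particular, a closed cone $E\neq Y$ with $E+K=E$ has the Weierstrass property if and only if it is convex or contains such a half-space.*

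*Proof.* Since $0\in E$, Case 3 above cannot occur, and (C3) is equivalent to $E+E\subseteq E$. So (W$_0$) implies one of the two conditions. Each of them implies (W) by Theorem 3.1. □

For closed improvement sets in finite dimension, one criterion governs three standard set relations. Write $A\le^u_EB$ if $A\subseteq B-E$, and $A\le^s_EB$ if both $A\le^l_EB$ and $A\le^u_EB$. Minimal solutions for these relations are defined as for $\le^l_E$.

**Corollary 5.2.** *Let $E$ be a closed improvement set and $\dim Y<\infty$. Fix one of the relations $\le^l_E$, $\le^u_E$, $\le^s_E$. Every compact problem with Hausdorff continuous $F$ has a minimal solution for this relation if and only if $0\notin\operatorname{conv}E$ or $E+E+E\subseteq E$.*

*Proof.* Let $E+E+E\subseteq E$. For each of the three relations the level sets are closed and satisfy (4), so the proof of Theorem 3.1(iii) applies.

Next suppose that a compact problem has no minimal solution. For any of the three relations, $F(M)$ then contains arbitrarily long chains $y_0,\dots,y_k$ whose differences $y_i-y_{i+1}$ lie in the compact set $D:=E\cap(F(M)-F(M))$. The points $(y_0-y_k)/k$ lie in the compact set $\operatorname{conv}D$ and tend to zero. Hence $0\in\operatorname{conv}E$. This proves sufficiency.

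Now suppose that both conditions fail. If (W$_0$) holds, only Case 3 is possible in the proof of Theorem 5.1. Lemmas 2.1(b) and 2.2 then give a continuous single-valued compact problem without a solution, and on singletons the three relations coincide.

If (W$_0$) fails, there is a cycle $A_1,\dots,A_m$, which settles the case of $\le^l_E$. The sets $-A_i$ have no minimal member for $\le^u_E$, since $A\le^l_EB$ is equivalent to $-B\le^u_E-A$.

Finally, $E$ has a zero sum by Theorem 3.1. The set $Z$ of its partial sums satisfies $Z\subseteq(Z+E)\cap(Z-E)$. For large $\tau$, the sets $A_i':=A_i\cup(Z+\tau q)$ form a cycle with the same witnesses, and also satisfy $A'_{i+1}\subseteq A'_i-E$. They therefore have no minimal member for $\le^s_E$. □

The next example applies Theorem 5.1. It also shows that (W) cannot be tested on single-valued problems alone.

**Example 5.1.** Let $n\ge2$, $K=\mathbb R^n_+$ and $\alpha\in K$. Put

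$$E=\{y\in\mathbb R^n:\ y_i>\alpha_i\text{ for some }i\}.$$

Thus one outcome improves on another if, in some criterion $i$, it is better by more than the threshold $\alpha_i$. The set $E$ is open, (C1) and (C3) fail, and $T=(2\alpha-K)\setminus K$.

If $\alpha_1=\dots=\alpha_{n-1}=0$, then the first nonzero coordinate of each point of $T$ is negative, so (C2) holds. If $\alpha_1,\alpha_2>0$, then $T$ contains $\pm(s,-s,0,\dots,0)$ for small $s>0$. Hence $E$ has property (W) if and only if at most one threshold is positive.

For $n=2$ and $\alpha=(1,1)$, we have $y_1+y_2>0$ on $E\setminus(-E)$, so every single-valued compact problem has a solution. Nevertheless, the following sets form a cycle:

$$\{(0,0),(2,-1)\},\quad\{(0,0),(-2,3)\},\quad\{(-1,1),(-2,3)\},\quad\{(-1,1),(2,-1)\}.$$

Our last example shows that Theorem 5.1 fails without a topological assumption on $E$.

**Example 5.2.** Let $K=\mathbb R^2_+$, $f(y)=y_1+y_2$, $v=(1,-1)$ and

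$$E=\{f\ge0\}\setminus\{0,v,-v\}.$$

This improvement set is not closed, and $\pm2v\in E$ and $\pm v\in T$. So (C1)–(C3) all fail. We show that (W) holds.

Suppose that a compact problem has no solution, and let $\mu$ be the minimum of $f$ on $F(M)$. There are values $A_1,A_2,\dots$ of $F$ such that $A_1$ meets the line $\{f=\mu\}$ and $A_{i+1}\prec A_i$, with witness $a_{i+1}$. Put $B_i:=A_i\cap\{f=\mu\}$. Minimality of $\mu$ gives, by induction,

$$\emptyset\ne B_i\subseteq B_{i+1}+E,\qquad a_{i+1}-B_i\subseteq\{0,v,-v\},\qquad a_{i+1}\in B_{i+1}.$$

All the sets $B_i$ therefore lie in $a_2+\mathbb Zv$, which we identify with $\mathbb Z$. Each point of $B_i$ is at distance at most $1$ from $a_{i+1}$, and at distance at least $2$ from some point of $B_{i+1}$. Hence $|a_{i+1}-a_i|\le1$ and $a_{i+2}\ne a_i$ for $i\ge2$.

Since the sequence $(a_i)$ is bounded, it has three consecutive increments $1,0,-1$. After a translation, $(a_i,\dots,a_{i+3})=(0,1,1,0)$ for some $i\ge2$. Thus

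$$B_{i-1},B_{i+2}\subseteq\{-1,0,1\},\qquad B_i,B_{i+1}\subseteq\{0,1,2\}.$$

Choose $z_k\in B_k$, $i-1\le k\le i+2$, with consecutive distances at least $2$. One of $z_i,z_{i+1}$ must be $0$. It is then within distance $1$ of both $z_{i-1}$ and $z_{i+2}$, a contradiction.

## 6. CONCLUSION

For improvement sets in finite dimension that are open, or closed after adding the origin, the Weierstrass theorem for $E$-$l$-minimal solutions holds exactly under one of (C1), (C2) and (C3). In normed spaces we obtained the corresponding characterization for finite problems, and for compact problems when $E\cup\{0\}$ is closed. In the latter case, any failure of existence already appears in a single-valued problem, or in a problem with four decisions and at most four outcomes for each.

For arbitrary improvement sets we have the sufficient conditions of Theorem 3.1 and the necessary condition of Theorem 4.1, but no full characterization. Example 5.2 shows that further cases occur there. We have also left open the compact case for open improvement sets in infinite dimension, and the characterization when only convex values are allowed.

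## REFERENCES

[1] Bergstrom, T.C., "Maximal elements of acyclic relations on compact sets", *Journal of Economic Theory*, 10 (1975) 403–404.

[2] Borwein, J.M., "On the existence of Pareto efficient points", *Mathematics of Operations Research*, 8 (1983) 64–73.

[3] Chicco, M., Mignanego, F., Pusillo, L., and Tijs, S., "Vector optimization problems via improvement sets", *Journal of Optimization Theory and Applications*, 150 (2011) 516–529.

[4] Chicco, M., and Rossi, A., "Existence of optimal points via improvement sets", *Journal of Optimization Theory and Applications*, 167 (2015) 487–501.

[5] Dhingra, M., and Lalitha, C.S., "Set optimization using improvement sets", *Yugoslav Journal of Operations Research*, 27 (2017) 153–167.

[6] Gerth, C., and Weidner, P., "Nonconvex separation theorems and some applications in vector optimization", *Journal of Optimization Theory and Applications*, 67 (1990) 297–320.

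[7] Gutiérrez, C., Jiménez, B., and Novo, V., "Improvement sets and vector optimization", *European Journal of Operational Research*, 223 (2012) 304–311.

[8] Hamel, A.H., "Two-stage decision making with set relations", arXiv:2611.37795 (2026).

[9] Han, Y., "Existence of optimal points with respect to improvement sets without compactness assumptions", arXiv:2612.31950 (2026).

[10] Hernández, E., and Rodríguez-Marín, L., "Existence theorems for set optimization problems", *Nonlinear Analysis*, 67 (2007) 1726–1736.

[11] Khan, A.A., Tammer, C., and Zălinescu, C., *Set-Valued Optimization: An Introduction with Applications*, Springer, 2015.

[12] Khushboo, and Lalitha, C.S., "Scalarization and convergence in unified set optimization", *RAIRO Operations Research*, 55 (2021) 3603–3616.

[13] Kuroiwa, D., "The natural criteria in set-valued optimization", *Sūrikaisekikenkyūsho Kōkyūroku*, 1031 (1998) 85–90.

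[14] Kuroiwa, D., "Existence theorems of set optimization with set-valued maps", *Journal of Information and Optimization Sciences*, 24 (2003) 73–84.

[15] Mao, J.Y., Wang, S.H., and Han, Y., "The stability of the solution sets for set optimization problems via improvement sets", *Optimization*, 68 (2019) 2171–2193.

[16] Oppezzi, P., and Rossi, A., "Improvement sets and convergence of optimal points", *Journal of Optimization Theory and Applications*, 165 (2015) 405–419.

[17] Peng, Z.Y., Zeng, Y., Chuong, T.D., Yun, S., and Yang, X., "Solution stability and well-posedness for classes of parametric set optimization problems", *Journal of Optimization Theory and Applications*, 208 (2026), Article 17.

[18] Sterna-Karwat, A., "On existence of cone-maximal points in real topological linear spaces", *Israel Journal of Mathematics*, 54 (1986) 33–41.

[19] Walker, M., "On the existence of maximal elements", *Journal of Economic Theory*, 16 (1977) 470–474.
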